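# When Is Residuals-on-Residuals Regression Conservative? Sharp Bounds under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous treatment, the residuals-on-residuals regression (RORR) of Double Machine Learning generally misses the Average Causal Derivative (ACD). Lal and Chou suggest, as a rule of thumb, that it errs downward when returns diminish and the treatment is right-skewed. We ask when this is true and by how much it can fail. It can fail by any factor, even if it holds in every covariate stratum. However, if the conditional treatment density is nonincreasing, with any mass at zero, then RORR is at most 9/8 times the ACD, however that density varies with the covariates. We find the best constant along a whole scale of skewness, from 9/8 at the uniform distribution to 1 at the exponential. The constant is also 1 whenever the marginal effect is convex. If only the marginal treatment distribution is restricted, the worst case has exact order $(1-R^2)^{-1/3}$, where $R^2$ is the fit of the treatment model.

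## 1 Introduction

A common form of Double Machine Learning [4, 12] predicts an outcome $Y$ and a treatment $T$ from covariates $X$, and then regresses one residual on the other. Lal and Chou [10] study this residuals-on-residuals regression (RORR) in the model

$$Y=f(T)+g(X)+e,\qquad E[e\mid T,X]=0. \tag{1}$$

They show that its probability limit $\tilde\theta$ averages $f'$ over an "effective" treatment distribution. It therefore differs in general from the Average Causal Derivative (ACD), $\psi=E[f'(T)]$. They also offer a rule of thumb, supported by a Poisson example and an application: diminishing returns and a right-skewed treatment should give $\tilde\theta\le\psi$. Wherever this rule can be proved, an ordinary RORR estimate supplies a lower bound on the ACD.

Much is known about the weights behind $\tilde\theta$. Yitzhaki [15] derived them and noted that skewed regressors shift them toward large values. Later work allows covariates, atoms and gaps in the support [1, 6, 7, 9, 16]. Independent Gaussian treatment noise gives $\tilde\theta=\psi$ by Stein's lemma, and Schäper [13] obtains equality for polynomial curves under moment conditions. Poirier and Słoczyński [11] bound average effects using the largest weight. The analogous argument here gives $\tilde\theta\le\frac32\psi$ for a uniform treatment without covariates, and no bound for an exponential one. We know of no sharp comparison of $\tilde\theta$ and $\psi$ that rests on concavity and skewness alone.

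We first show that covariates can overturn the rule by an unbounded factor (Proposition 1). Our main result identifies classes of right-skewed treatments in which they cannot worsen the worst case at all, and gives the largest possible $\tilde\theta/\psi$ in each (Theorem 1). We then find the exact skewness threshold for curves with convex marginal effects (Theorem 2). Lastly, we give a bound that uses only the marginal treatment distribution and the fit of the treatment model (Theorem 3).

## 2 Residuals-on-Residuals Regression with Diminishing Returns

Throughout, $T\ge0$, both $T$ and $Y$ have finite variance, $h(X)=E[T\mid X]$, and $\sigma^2=E[\operatorname{Var}(T\mid X)]>0$. With consistently estimated nuisances, RORR converges to

$$\tilde\theta=E[\operatorname{Cov}(T,f(T)\mid X)]/\sigma^2 .$$

We say that $f$ has *diminishing returns* if it is continuous, nondecreasing and concave on $[0,\infty)$. We normalize $f(0)=0$, write $f'$ for the right derivative, and allow $\psi=\infty$.

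### 2.1 The Effective Treatment Distribution

For $t>0$, define

$$F(t)=\Pr(T<t),\qquad G(t)=E[\operatorname{Cov}(T,T\wedge t\mid X)]/\sigma^2 .$$

Let $U$ be an independent uniform variable on $[0,1]$. Then $G$ is the distribution function of $h(X)+U(T-h(X))$ under the weights $(T-h(X))^2/\sigma^2$. It is a version of the effective distribution in [10] that does not depend on $f$. Without covariates, it is Yitzhaki's weighting distribution, also known as the zero-bias transform [5].

Every curve with diminishing returns can be written as $f(x)=f'(\infty)x+\int(x\wedge t)\,\nu(dt)$ for a nonnegative measure $\nu$ on $(0,\infty)$. If $T'$ is an independent copy of $T$, then $\operatorname{Cov}(T,f(T))=\frac12E[(T-T')(f(T)-f(T'))]$, with a nonnegative integrand. Applying this given $X$, Tonelli's theorem yields

$$\psi=f'(\infty)+\int F\,d\nu,\qquad \tilde\theta=f'(\infty)+\int G\,d\nu. \tag{2}$$

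Hence, for $C\ge1$, the bound $\tilde\theta\le C\psi$ holds for all such curves if and only if $G\le CF$.

### 2.2 Failure of the Rule of Thumb

One case is easy. If $T$ is nonnegative and infinitely divisible, there is an independent $W\ge0$ with $\operatorname{Cov}(T,f(T))=\operatorname{Var}(T)E[f'(T+W)]$ for all bounded Lipschitz $f$ [2, Eq. (3.35)]. By (2), the rule then holds within any Poisson, negative binomial or gamma stratum. If strata with larger variances also have stochastically larger treatments, Chebyshev's association inequality extends it to the population. Without that ordering, it can fail badly.

**Proposition 1.** *Let $f(t)=\log(1+t)$. There are designs with binary $X$ and negative binomial $T$ given $X$ for which $\tilde\theta/\psi$ is arbitrarily large.*

*Proof.* With probability $1/n$, let $T$ be geometric on $\{0,1,\dots\}$ with mean $n^2$. Otherwise, let it be negative binomial with mean $n^3$ and variance $2n^3$. Let $X$ indicate the stratum. Then $\sigma^2\le3n^3$.

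In the first stratum, the events $\{T\le n^2\}$ and $\{T\ge2n^2+1\}$ have probabilities bounded away from zero. Between them, $T$ differs by at least $n^2$ and $f(T)$ by at least $\log2$. The covariance in this stratum is thus at least $cn^2$ for a constant $c>0$, so $\tilde\theta\ge c/(3n^2)$.

The mean of $1/(1+T)$ is $n^{-2}\log(1+n^2)$ in the first stratum. In the second, it is at most $2n^{-3}+\Pr(T<n^3/2)\le10n^{-3}$. Hence $\psi=O(n^{-3}\log n)$, and $\tilde\theta/\psi\to\infty$. ∎

Both strata are right-skewed, overdispersed counts, and the rule holds in each. A guarantee therefore needs a stronger notion of skewness.

### 2.3 Right-Skewed Treatments

For a law on $[0,\infty)$ with finite variance, let $a(x)=E[(T-x)_+]$.

**Definition 1.** For $k>0$, the law is *$k$-skewed* if $a^{1/(k+1)}$ is convex on $[0,\infty)$. It is *$\infty$-skewed* if this holds for every $k$.

For smooth laws, the condition says that the mean excess $E[T-x\mid T>x]$ has slope at least $-1/(k+1)$. The boundary case is $B\sim\text{Beta}(1,k)$, with $\Pr(B>x)=(1-x)^k$. It is uniform at $k=1$ and, after rescaling, becomes exponential as $k\to\infty$. The comparison with $B$ is a form of the mean residual life order of Kochar and Wiens [8], which weakens van Zwet's skewness order [14].

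The classes shrink as $k$ grows. Each contains the point mass at zero and is closed under rescaling and, by Minkowski's inequality, under mixing. The following examples may therefore carry any amount of extra mass at zero.

- Nonincreasing densities are 1-skewed, being scale mixtures of uniform laws.
- Nonincreasing convex densities are 2-skewed, being scale mixtures of $\text{Beta}(1,2)$.
- Laws with nondecreasing mean excess are $\infty$-skewed, since $\log a$ is then convex. These include gamma and Weibull laws with shape at most 1, and Lomax laws with finite variance.

## 3 Numerical Example

Table 1 gives closed-form population values for $f(t)=t\wedge1$. Every stratum is 1-skewed.

| Design | $\sigma^2$ | ACD | RORR | Ratio |
|---|---|---|---|---|
| I: uniform on $[0,4/3]$ | 0.148 | 0.750 | 0.844 | 1.125 |
| II: uniform on $[0,4]$ | 1.333 | 0.250 | 0.156 | 0.625 |
| III: zero with probability 0.9, else uniform on $[0,30]$ | 27.750 | 0.903 | 0.049 | 0.054 |
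| II and III as equally likely strata | 14.542 | 0.577 | 0.054 | 0.093 |

*Table 1. RORR and the ACD for a curve that saturates at dose 1.*

Design I shows that RORR can overshoot. It discounts the top of the support, where this curve is flat.

The last row shows why covariates make the problem difficult. Stratum III has both the larger variance and the larger ACD. Variance weighting alone would raise the ACD from 0.577 to 0.873. Bounding each stratum's slope by its own ACD and then averaging therefore cannot give the result we want.

## 4 Sharp Bounds with Arbitrary Covariates

Fix a finite $k\ge1$ and let $\rho(v)=(1-v)^{k+1}(1+(k+1)v)$. Since $\operatorname{Cov}(B,\mathbf 1\{B>x\})=\frac{k}{k+1}x(1-x)^k$, we have

$$\operatorname{Cov}(B,(B-v)_+)=\frac{k}{k+1}\int_v^1x(1-x)^k\,dx=\operatorname{Var}(B)\,\rho(v). \tag{3}$$

Define $\Phi_k$ on $[0,1]$ by $\Phi_k(1-(1-v)^k)=1-\rho(v)$. Thus $G=\Phi_k(F)$ when $T=B$ and there are no covariates. For example, $\Phi_1(p)=3p^2-2p^3$. Put

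$$C_k=\max_{0<p\le1}\frac{\Phi_k(p)}p=1+\max_{0<y<1}\frac{y^k(1-y)(1-(k+1)y)}{1-y^k},\qquad C_\infty=1.$$

Then $C_1=9/8$, $C_2\approx1.0135$ and $C_3\approx1.0014$. In general, $1<C_k\le1+(k+1)^{-k}$.

**Theorem 1.** *Let $1\le k\le\infty$, and suppose that the law of $T$ given $X$ is almost surely $k$-skewed. For every $f$ with diminishing returns,*

$$0\le\tilde\theta\le C_k\,\psi .$$

*No smaller constant is valid, even without covariates. Moreover, for finite $k$ and all $t>0$,*

$$G(t)\le\max\{F(t),\,\Phi_k(F(t))\}. \tag{4}$$

The proof has two parts. Lemma 1 reduces each stratum to a zero-inflated beta law, by a single-crossing comparison of a kind familiar in reliability theory [3]. Lemma 2 gives an inequality that is linear in the stratum's covariance, variance and tail probability, so that it survives averaging over $X$.

Below, $J$ is a Bernoulli($q$) variable independent of $B$.

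**Lemma 1.** *Let $T$ be $k$-skewed and $t>0$. There are $q\in[0,1]$ and $z\ge t$ such that $\bar T=zJB$ and $\bar a(x)=E[(\bar T-x)_+]$ satisfy:*

1. *$\bar a(0)=a(0)$ and $\bar a(t)=a(t)$;*
2. *$\bar a\ge a$ on $[0,t]$ and $\bar a\le a$ on $[t,\infty)$;*
3. *$\Pr(T\ge t)\le\Pr(\bar T\ge t)<1$.*

*Proof.* If $T=0$ almost surely, take $q=0$. Otherwise $a(t)<a(0)$, so the line meeting $a^{1/(k+1)}$ at $0$ and $t$ vanishes at some $z\ge t$. Set $\bar a(x)=a(0)(1-x/z)_+^{k+1}$ and $q=(k+1)a(0)/z$. Convexity gives properties 1 and 2.

The function $\bar a-a$ is nonnegative on $[0,t]$ and vanishes at both ends. Its right derivative at $0$ gives $q\le\Pr(T>0)\le1$, so $\bar a$ does correspond to $zJB$. Its left derivative at $t$ gives $\Pr(T\ge t)\le q(1-t/z)^k$, which is property 3. ∎

Writing $\mu=E[T]=a(0)$, split $\operatorname{Var}(T)=N+M$, where

$$\begin{aligned}N&=\operatorname{Cov}(T,T\wedge t)=2\int_0^ta(x)\,dx-\mu^2-(t-\mu)a(t),\\ M&=\operatorname{Cov}(T,(T-t)_+)=2\int_t^\infty a(x)\,dx+(t-\mu)a(t).\end{aligned} \tag{5}$$

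Passing from $T$ to $\bar T$ weakly increases $N$ and weakly decreases $M$. Also, if $Z$ is independent of $J$ and $\zeta(0)=0$, then

$$\operatorname{Cov}(JZ,\zeta(JZ))=q\operatorname{Cov}(Z,\zeta(Z))+q(1-q)E[Z]E[\zeta(Z)]. \tag{6}$$

**Lemma 2.** *Let $1\le k<\infty$ and $0<u<1$. Set*

$$s=(1-u)^k,\qquad\lambda=\frac{1-u}{(k+1)u},\qquad r=\begin{cases}s,&u<1/2,\\ \rho(u),&u\ge1/2.\end{cases}$$

*For every $k$-skewed $T$ and every $t>0$,*

$$\operatorname{Cov}(T,(T-t)_+)-r\operatorname{Var}(T)\ \ge\ \lambda t^2\,\{\Pr(T\ge t)-s\}. \tag{7}$$

*Proof.* By scaling, take $t=1$. The left side is $(1-r)M-rN$, with $0\le r\le1$. Passing to $\bar T$ weakly lowers it and weakly raises the right side. We may therefore assume that $T=JZ$, with $Z=B/v$ and $0<v\le1$.

Let $\zeta(x)=(x-1)_+-rx$. By (3) and (6), the left side of (7) minus the right side equals

$$qA+(1-q)L-q(1-q)D, \tag{8}$$

where

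$$A=\frac{\operatorname{Var}(B)(\rho(v)-r)}{v^2}-\lambda\{(1-v)^k-s\},\qquad L=\lambda s,\qquad D=\frac{r-(1-v)^{k+1}}{(k+1)^2v^2}.$$

It suffices to show that $A\ge0$ and $D\le(\sqrt A+\sqrt L)^2$. Expression (8) is then at least $(q\sqrt A-(1-q)\sqrt L)^2$.

*The bound on $A$.* We have $\rho(u)-s=su(k-(k+1)u)$, which is nonnegative for $u<1/2$. So $r\le\rho(u)$ for every $u$, and (3) gives

$$A\ge\frac k{k+1}\int_v^u(1-x)^{k-1}\left[\frac{x(1-x)}{v^2}-\frac{1-u}u\right]dx. \tag{9}$$

If $v\le x\le u$, the bracket is at least $\frac{1-x}x-\frac{1-u}u\ge0$. If $u\le x\le v$, it is at most $-(x-u)/u$, and the limits of integration are reversed. Thus $A\ge0$ in both cases.

*The bound on $D$.* By convexity,

$$(1-v)^{k+1}\ge s\{1-u-(k+1)(v-u)\}. \tag{10}$$

*Case 1: $u<1/2$.* By (10) and the arithmetic-geometric mean inequality,

$$r-(1-v)^{k+1}\le s\{(k+1)v-ku\}\le\frac{s(k+1)^2v^2}{4ku}.$$

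Hence $D\le s/(4ku)\le L$, because $1-u>\frac12\ge\frac{k+1}{4k}$.

*Case 2: $u\ge1/2$ and $v\le u$.* By (10),

$$D\le\frac{s}{k+1}\cdot\frac{v-u^2}{v^2}.$$

The right side increases in $v$ on $(0,2u^2]$, which contains $(0,u]$. It equals $L$ at $v=u$. Hence $D\le L$.

*Case 3: $u\ge1/2$ and $v>u$.* Put $\xi=(1-v)/(1-u)$ and $j=\int_\xi^1\eta^{k-1}d\eta$. Use the bound on the bracket in (9), substitute $1-x=(1-u)\eta$, and note that $k(1-\eta)\ge1-\eta^k$. This gives

$$\frac AL\ge\int_\xi^1k\eta^{k-1}(1-\eta)\,d\eta\ge\int_\xi^1\eta^{k-1}(1-\eta^k)\,d\eta=\frac{kj^2}2\ge\frac{j^2}4 .$$

Therefore $(\sqrt A+\sqrt L)^2\ge L(1+j)$.

On the other hand, $j\le1-\xi$ implies $v\ge u+(1-u)j$, so $u+j\le v+uj\le v(1+j)$. It follows that

$$\frac DL=\frac u{v^2}\left(u+\int_\xi^1\eta^k\,d\eta\right)\le\frac{u+j}v\le1+j .$$

This completes the last case. ∎

*Proof of Theorem 1.* Let $k$ be finite and fix $t>0$. Lemma 1 gives $F(t)>0$, and (4) is trivial if $F(t)=1$. Otherwise, choose $u$ so that $(1-u)^k$ equals the *marginal* probability $\Pr(T\ge t)$.

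Apply Lemma 2 with this same $u$ to each conditional law, and average over $X$. The right side of (7) averages to zero. The left side averages to $\sigma^2(1-G(t)-r)$. Hence $G(t)\le1-r$, which is either $F(t)$ or $\Phi_k(F(t))$. This proves (4).

Thus $0\le G\le C_kF$, and (2) gives the bounds on $\tilde\theta$. Letting $k\to\infty$ covers $k=\infty$.

For finite $k$, equality holds when $T=B$ and $f(x)=x\wedge t$, with $F(t)$ the maximizer defining $C_k$. For $k=\infty$, it holds for linear $f$. ∎

The extremal curves have a kink, but smoothing $\nu$ in (2) shows that smooth, strictly concave curves require the same constants. The envelope (4) also determines which pairs of values can occur.

**Corollary 1.** *Let $1\le k<\infty$, and let $\bar\Phi_k$ be the least concave majorant of $\Phi_k$. Over the designs and curves of Theorem 1 with $f'\le1$, the closure of the set of pairs $(\psi,\tilde\theta)$ is*

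$$\{0\le\psi\le1,\ \ 0\le\tilde\theta\le\bar\Phi_k(\psi)\}.$$

*Proof.* By (2), the pair is an average of $(0,0)$, $(1,1)$ and points $(F(t),G(t))$. Since $\bar\Phi_k(p)\ge p$, inequality (4) puts all of these in the stated convex set.

Conversely, $T=B$ and curves with at most two kinks in $[0,1]$ attain the upper boundary. Given such a bounded curve, add a stratum with treatment $zB$ and probability $c/z^2$. Its covariance is $O(z)$. As $z\to\infty$, the ACD and the numerator of $\tilde\theta$ return to their original values, while $\sigma^2$ is multiplied by $1+c$. Varying $c\ge0$ fills the set. ∎

In particular, these assumptions place no limit on how far RORR can understate the ACD.

Count treatments inherit the upper bound from their latent intensity. For counts, the natural target is the Average Incremental Effect, $\text{AIE}=E[f(T+1)-f(T)]$, which is at most $\psi$.

**Corollary 2.** *Let $f$ have diminishing returns, and let $T$ be Poisson with mean $\Lambda$ given $(X,\Lambda)$. If $\Lambda$ given $X$ is $k$-skewed with $1\le k\le\infty$, then $\tilde\theta\le C_k\,\mathrm{AIE}$. If $\Lambda$ is a function of $X$, then $\tilde\theta\le\mathrm{AIE}$.*

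*Proof.* Let $\bar f(l)=E[f(T)\mid\Lambda=l]$. Its derivative $E[f(T+1)-f(T)\mid\Lambda=l]$ is nonnegative and nonincreasing, and $E[\bar f'(\Lambda)]=\text{AIE}$. By the law of total covariance,

$$\sigma^2\tilde\theta=E[\Lambda\bar f'(\Lambda)]+E[\operatorname{Cov}(\Lambda,\bar f(\Lambda)\mid X)],\qquad\sigma^2=E[\Lambda]+E[\operatorname{Var}(\Lambda\mid X)].$$

The first term in $\sigma^2\tilde\theta$ is at most $E[\Lambda]\,\text{AIE}$, by Chebyshev's association inequality. The second vanishes if $\Lambda$ is a function of $X$. In the $k$-skewed case, Theorem 1 bounds it by $C_kE[\operatorname{Var}(\Lambda\mid X)]\,\text{AIE}$. ∎

This proves the rule for the Poisson example of [10] at all parameter values. It also proves it for zero-inflated negative binomial treatments with shape at most 1, where all three parameters may depend on $X$.

## 5 Convex Marginal Effects and Marginal Skewness

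### 5.1 Convex Marginal Effects

Many standard curves have a convex derivative, including $\log(1+t)$, $1-e^{-t}$, $t/(1+t)$ and $t^\alpha$ for $0<\alpha<1$. For these, the factor 9/8 disappears.

**Theorem 2.** *Suppose that $T$ given $X$ is almost surely 1-skewed, $f$ has diminishing returns, and $f'$ is convex. Then $\tilde\theta\le\psi$. The statement is false if 1-skewed is replaced by $k$-skewed for any $k<1$.*

*Proof.* Such an $f'$ is a constant plus a nonnegative mixture of functions $(t-x)_+$. By linearity, we may take $f'(x)=(t-x)_+$. Then $0<\psi<t$, by Lemma 1 and $\sigma^2>0$.

The function $d(z)=E[f'(zU)]=f(z)/z$ is continuous and convex, and decreases from $d(0)=t$ to $0$. Choose $z_0$ with $d(z_0)=\psi$. Put $\lambda=z_0^2/12$ and $\zeta(x)=f(x)-\psi x$. With these constants fixed, we claim that every 1-skewed law satisfies

$$\operatorname{Cov}(T,\zeta(T))\le\lambda E[\zeta'(T)]. \tag{11}$$

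Applying (11) given $X$ and averaging yields $\sigma^2(\tilde\theta-\psi)\le0$, as required.

To prove the claim, let $\chi(x)=(x-\mu)\zeta(x)$. The left side of (11) is

$$E[\chi(T)]=\chi'(0)\mu+\int_0^\infty\chi''(x)a(x)\,dx .$$

Here $\chi''(x)=2(t-\psi)+\mu-3x$ for $x<t$, and $\chi''(x)=-2\psi$ for $x>t$. So $\chi''$ changes sign once, from positive to negative, at some $t_1\in(0,t]$.

Apply Lemma 1 at $t_1$. This preserves $\mu$ and weakly raises the left side of (11). It weakly lowers $E[\zeta'(T)]=t-\mu+a(t)-\psi$. We may thus assume that $T=zJU$. By (6), the right side of (11) minus the left side has the form (8), now with

$$A=\lambda(d(z)-\psi)-\operatorname{Cov}(zU,\zeta(zU)),\qquad L=\lambda(t-\psi),\qquad D=\frac12\int_0^zx\,(d(x)-\psi)\,dx .$$

The $\text{Beta}(2,2)$ law lies below the uniform law in convex order, so

$$\operatorname{Cov}(zU,f(zU))=\frac{z^2}{12}\int_0^16x(1-x)f'(zx)\,dx\le\frac{z^2}{12}\,d(z).$$

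Hence $A\ge(z_0^2-z^2)(d(z)-\psi)/12\ge0$.

Next, $D$ is largest at $z=z_0$. On $[0,z_0]$, convexity gives $d(x)-\psi\le(t-\psi)(1-x/z_0)$. Therefore $D\le(t-\psi)z_0^2/12=L$. So (8) is nonnegative, and (11) follows.

Finally, let $k<1$, $T\sim\text{Beta}(1,k)$ and $f'(x)=(1-x)_+$, without covariates. Equation (3) remains valid and shows that the effective distribution is $\text{Beta}(2,k+1)$. Thus $\tilde\theta-\psi=\frac1{k+1}-\frac2{k+3}>0$. ∎

On this scale, the rule of thumb therefore has two exact thresholds. The exponential law is the threshold for all curves with diminishing returns. The uniform law is the threshold for those with convex marginal effects.

### 5.2 Marginal Skewness

Conditional shapes are hard to inspect when there are many covariates. The next result assumes nothing about them. Let $R^2=1-\sigma^2/\operatorname{Var}(T)$.

**Theorem 3.** *If the marginal law of $T$ is 1-skewed and $f$ has diminishing returns, then for any covariates*

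$$\tilde\theta\le\left(\frac4{1-R^2}\right)^{1/3}\psi .$$

*For every $R^2\in[0,1)$, some such design and curve have $\tilde\theta/\psi=\frac98(1-R^2)^{-1/3}$.*

*Proof.* We first show that

$$\operatorname{Var}(T\wedge t)\le4F(t)^3\operatorname{Var}(T). \tag{12}$$

In the notation of (5), $\operatorname{Var}(T\wedge t)=N-b$ and $\operatorname{Var}(T)-\operatorname{Var}(T\wedge t)=M+b$, where $b=a(t)(t-\mu+a(t))$. Passing to $\bar T$ preserves $b$. It therefore weakly raises $\operatorname{Var}(T\wedge t)/\operatorname{Var}(T)$, and it weakly lowers $F(t)$. After rescaling, we may assume that $T=JU$ and $t\le1$.

If $F(t)\ge2/3$, then $4F(t)^3>1$ and (12) is immediate. Otherwise, put $p=1-q$ and $y=1-t$. Then $F(t)=t+py$, $qy=1-F(t)>1/3$, and $\operatorname{Var}(T)=q(1+3p)/12$. Consequently,

$$\begin{aligned}12F(t)^3\operatorname{Var}(T)&\ge q(1+3p)(t^3+3t^2py)=qt^3+3pt^2(q+3pqy)\\&\ge qt^3+3pt^2=3E[(t-T)_+^2]\ge3\operatorname{Var}(T\wedge t).\end{aligned}$$

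This proves (12).

The Cauchy–Schwarz inequality gives $\sigma^2G(t)^2\le\operatorname{Var}(T\wedge t)$. Since $G\le1$, we obtain $G^3\le G^2\le4F^3/(1-R^2)$. Equation (2) gives the upper bound.

For the example, let $T$ be uniform on $[0,1]$, $X=\max(T,z)$ with $0<z\le1$, and $f(x)=x\wedge(3z/4)$. Then $1-R^2=z^3$, $\psi=3z/4$ and $\tilde\theta=\Phi_1(3/4)=27/32$. ∎

The exponent $1/3$ is thus exact. We have not determined the best leading constant, which lies between $9/8$ and $4^{1/3}\approx1.59$.

**Practical guidance.** Suppose the RORR estimate $\hat\theta$ is asymptotically normal around $\tilde\theta$ and has a consistent standard error (see [7] for conditions). Then $(\hat\theta-1.645\,\widehat{\text{se}})/C$ is an asymptotic 95% lower confidence limit for the ACD, where $C$ is the constant from the applicable theorem. The limit needs no bins, density estimates or inverse propensity weights. Mean excess plots within covariate groups can refute the conditional assumption, because mixing preserves $k$-skewness. If only the marginal density is known to be decreasing, $C=2$ is valid whenever $R^2\le1/2$.

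These results use the common curve $f$ in (1). If each stratum has its own curve with diminishing returns and a positive treatment variance, Theorem 1 applies stratum by stratum. It then bounds $E[\operatorname{Cov}(T,Y\mid X)/\operatorname{Var}(T\mid X)]$, the estimand studied in [6, 7], by $C_k$ times the ACD.

## 6 Conclusion

Diminishing returns and right-skewed strata do not by themselves make RORR conservative. They do so up to a factor of 9/8 when each conditional treatment density is nonincreasing. The factor falls to 1 when the mean excess is nondecreasing or the marginal effect is convex. Across the scale from uniform to exponential, arbitrary covariates leave the worst case unchanged. These classes exclude densities that vanish at zero, and the best constants for $k<1$ remain open.

## References

1. Angrist, J.D., Krueger, A.B.: Empirical strategies in labor economics. In: Handbook of Labor Economics, vol. 3A, 1277–1366 (1999)
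2. Arras, B., Houdré, C.: On Stein's method for infinitely divisible laws with finite first moment. arXiv:1712.10051, version of February 2018
3. Barlow, R.E., Proschan, F.: Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston (1975)
4. Chernozhukov, V., et al.: Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 21, C1–C68 (2018)
5. Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to simple random sampling. Annals of Applied Probability 7, 935–952 (1997)
6. Graham, B.S., Pinto, C.C.X.: Semiparametrically efficient estimation of the average linear regression function. Journal of Econometrics 226, 115–138 (2022)
7. Hines, O., Diaz-Ordaz, K., Vansteelandt, S.: Optimally weighted average derivative effects. arXiv:2308.05456
8. Kochar, S.C., Wiens, D.P.: Partial orderings of life distributions with respect to their aging properties. Naval Research Logistics 34, 823–829 (1987)
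9. Kolesár, M., Plagborg-Møller, M.: Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415
10. Lal, A., Chou, W.: Estimating representative causal effects with double machine learning. arXiv:2506.07462
11. Poirier, A., Słoczyński, T.: Quantifying the internal validity of weighted estimands. arXiv:2404.14603
12. Robinson, P.M.: Root-N-consistent semiparametric regression. Econometrica 56, 931–954 (1988)
13. Schäper, J.: Residualised treatment intensity and the estimation of average partial effects. arXiv:2502.10301
14. van Zwet, W.R.: Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam (1964)
15. Yitzhaki, S.: On using linear regressions in welfare economics. Journal of Business & Economic Statistics 14, 478–486 (1996)
16. Yu, F.: Identification and estimation of optimal continuous treatment effects. arXiv:2609.19031
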